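# Optimal First-Order Risk Bounds for Learning with Noisy Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

We study binary classification when the training labels are flipped at known class-conditional rates $\rho_{+1},\rho_{-1}$ with $\rho_{+1}+\rho_{-1}<1$. Let $\rho$ be the larger rate and $\kappa=(1-\rho_{+1}-\rho_{-1})^2/(1-\rho)$. For a class of VC dimension $d\le\kappa n$ whose best *clean* risk is $L^*$, we obtain from $n$ noisy examples, with probability $1-\delta$, an excess clean risk of order

$$\sqrt{\frac{L^*(d+\log(1/\delta))}{\kappa n}}+\frac{d\Lambda+\log(1/\delta)}{\kappa n},\qquad \Lambda=\max\Big\{1,\frac{\log(e\kappa n/d)}{\log(e/\rho)}\Big\}.$$

For $\delta\le1/16$, this rate, capped at one, is minimax optimal up to absolute constants over classes of VC dimension $d$. The upper bound extends to classes of finite pseudo-dimension and to monotone losses satisfying a growth condition. When both noise rates are positive, the growth condition is necessary, and the dimension cannot be replaced by a Rademacher bound. The learner is not given $L^*$. It is improper, and we make no claim of computational efficiency.

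## 1 Introduction

With clean labels, learning becomes easier as the best predictor in the class becomes more accurate. Label noise appears to destroy this advantage, because every predictor then errs on a constant fraction of the observed labels. We determine how much of the advantage survives.

Our starting point is the main theorem on unbiased estimators of Natarajan, Dhillon, Ravikumar and Tewari [2013, Theorem 3]. They minimize a noise-corrected version of an $L$-Lipschitz loss $\ell$ over a class $\mathcal F$. Their bound on the excess clean risk is

$$4L_\rho\,\mathfrak R(\mathcal F)+2\sqrt{\frac{\log(1/\delta)}{2n}},\qquad L_\rho\le\frac{2L}{1-\rho_{+1}-\rho_{-1}},\tag{1}$$

where $\mathfrak R$ is the Rademacher complexity. For a class of dimension $d$, the distribution-free form of (1) has order $\sqrt{d/n}/(1-\rho_{+1}-\rho_{-1})$, however small the best clean risk $L^*$ is.

For classes of finite dimension we replace (1) by a *first-order* bound, meaning one that scales with $L^*$. The noise rates are known throughout. Our contributions are the following.

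1. We prove the bound in the abstract for every class of pseudo-dimension at most $d\le\kappa n$ and every monotone loss satisfying the growth condition (2) below (Theorem 5). This covers the hinge, squared, logistic and sigmoid losses on bounded scores, with a constant depending on the loss. The zero-one loss follows (Corollary 6). Nothing is assumed about the clean distribution.
2. For the zero-one and hinge losses and $\delta\le1/16$, we prove a lower bound that matches simultaneously in $n,d,\delta,L^*,\rho_{+1}$ and $\rho_{-1}$ (Theorem 7).
3. When both noise rates are positive, we show that the growth condition characterizes the monotone losses with such a bound. We also show that the bound fails for bounded-norm hyperplanes in infinite dimension, where (1) still applies (Theorem 8).

For example, fix $d$, $\delta$ and the noise rates, and let $L^*=n^{-1/2}$. Then (1) gives $n^{-1/2}$, whereas the minimax rate is $n^{-3/4}$, with no logarithm. If instead $\rho\le\min\{1/4,(d/n)^c\}$ for a fixed $c>0$, the noise costs only a constant factor at every value of $L^*$.

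Section 2 fixes notation, Section 3 gives the learner, and Section 4 gives the lower bounds. All proofs are in Appendix A.

### 1.1 Related Work

*Noisy labels.* Random classification noise goes back to Angluin and Laird [1988]. Van Rooyen and Williamson [2015] extend unbiased estimators to general corruptions and prove lower bounds. Fast rates are known when the Bayes classifier lies in the class and a margin condition holds. See Massart and Nédélec [2006] and Zhivotovskiy and Hanneke [2016], and Coudray et al. [2022] for one-sided noise. Hanneke, Wang and Xu [2026] obtain the optimal rate under Tsybakov's condition. We make neither assumption. It is known that bounded noise can force a logarithm in the fast rate [Massart and Nédélec, 2006; Raginsky and Rakhlin, 2011]. Our lower bound adapts those sparse constructions and the hypercube construction in Devroye et al. [1996].

*First-order bounds with clean labels.* Hanneke, Larsen and Zhivotovskiy [2024] show that proper learners, including empirical risk minimization, must lose a factor $\sqrt{\log(1/L^*)}$ on some classes. Their improper learner avoids this factor but has $\log^5(n/d)$ in its second term. Mathiasen, Qian and Zhivotovskiy [2026] remove all logarithms, and theirs is the closest result to ours. Gao and Qian [2026] study leave-one-out bounds for bounded losses and finite classes.

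Corollary 6 at $\rho=0$ recovers the rate of Mathiasen et al., although their learner does not need $\delta$ and ours does. Their theorem does not yield ours. Under symmetric noise the best noisy risk is at least $\rho$, so for fixed $\rho>0$ their bound applied to the noisy distribution has order $\sqrt{d/n}$.

*Techniques.* From Mathiasen et al. we take two ideas: comparison with a fit on a random half of the sample, and the passage from leave-one-out bounds to risk bounds by two martingales followed by thresholding. They build in turn on Long [1999] and Aden-Ali et al. [2023]. We also use the stability of the exponential mechanism [McSherry and Talwar, 2007], an offset Rademacher inequality [Liang et al., 2015], and a selection rule in the style of Lepski [1990].

The argument for clean labels discards losses because they are nonnegative, and it localizes through the number of empirical mistakes. Neither step is available for noise-corrected losses, which can be negative. Our main new ingredient is a leave-one-out inequality in which the learner also places a stake on its own clean loss (Theorem 3).

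## 2 Problem Setup and Background

Let $(X,Y)\sim D$ on $\mathcal X\times\{\pm1\}$. Given $(X,Y)$, the noisy label $\tilde Y$ equals $-Y$ with probability $\rho_Y$, and equals $Y$ otherwise. The learner sees $n$ independent copies of $(X,\tilde Y)$. Put

$$h=1-\rho_{+1}-\rho_{-1}>0,\qquad \rho=\max\{\rho_{+1},\rho_{-1}\},\qquad \kappa=\frac{h^2}{1-\rho}.$$

Then $h^2\le\kappa\le h\le1$. We assume $\kappa n\ge d\ge1$ and $0<\delta<1$, and we write

$$\Lambda=\max\Big\{1,\frac{\log(e\kappa n/d)}{\log(e/\rho)}\Big\},\qquad \varepsilon=\frac{d+\log(1/\delta)}{\kappa n},\qquad \varepsilon'=\frac{d\Lambda+\log(1/\delta)}{\kappa n},$$

with $\Lambda=1$ if $\rho=0$. As usual, data-dependent selections are assumed measurable.

**Losses.** A *monotone loss* is a continuous function $\ell:[-1,1]\times\{\pm1\}\to[0,1]$ with three properties:

- for each $y$, $\ell(t,y)$ is nonincreasing in $ty$;
- $\ell(t,y)=0$ exactly when $t=y$;
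- $\ell(-1,+1)+\ell(1,-1)=1$, which is a normalization.

Define

$$\Delta(t)=\ell(t,+1)-\ell(t,-1),\qquad v(t,t')=|\Delta(t)-\Delta(t')|.$$

The function $\Delta$ is nonincreasing and its range has length one. The *growth condition* with constant $K$ is

$$v(t,y)^2\le K\,\ell(t,y)\qquad\text{for all }t\in[-1,1],\ y\in\{\pm1\}.\tag{2}$$

Taking $t=-y$ shows that $K\ge2$. Since $v(t,t')\le\max\{v(t,y),v(t',y)\}$ and $v(t,1)+v(t,-1)=1$, condition (2) implies

$$v(t,t')^2\le K\big(\ell(t,y)+\ell(t',y)\big),\qquad \ell(t,+1)+\ell(t,-1)\ge\frac1{2K}.\tag{3}$$

The hinge loss $(1-ty)/4$ and the squared loss $(1-ty)^2/8$ satisfy (2) with $K=2$. For these two losses, clipping real scores to $[-1,1]$ only lowers the risk. More generally, suppose that $-c_2\le\varphi'\le-c_1<0$ on $[-1,1]$. Then $\varphi(ty)$, shifted and rescaled, satisfies (2) with $K=2c_2/c_1$. This covers the logistic, exponential and sigmoid losses on any bounded range of scores.

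Let $R_{\ell,D}(f)=\mathbb E\,\ell(f(X),Y)$ and $L^*=\inf_{f\in\mathcal F}R_{\ell,D}(f)$. The risk of a randomized predictor includes an average over its randomization. We write $R_D$ for the zero-one risk. In the upper bounds, $C$ denotes constants that depend only on $K$.

**Classes.** The pseudo-dimension of $\mathcal F\subseteq[-1,1]^{\mathcal X}$ is the VC dimension of the family of sets $\{(x,t):f(x)>t\}$, $f\in\mathcal F$. For binary classes it is the VC dimension. It does not increase if we apply a monotone map to the values, even a different map at each point.

We use the following theorem of Haussler [1995]. Let $\mathcal V\subseteq[0,1]^m$ have pseudo-dimension at most $d$, let $\mu$ be a probability measure on the coordinates, and let $0<r\le1$. Then every $r$-separated subset of $\mathcal V$ in $L_1(\mu)$ has at most $e(d+1)(2e/r)^d$ elements.

There are two consequences. First, Dudley's entropy integral with $\mu_i\propto c_i^2$ gives, for independent uniform signs $\sigma_i$ and any real numbers $c_i$,

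$$\mathbb E\sup_{u\in\mathcal V}\sum_i\sigma_ic_iu_i\le C\sqrt{d\sum_ic_i^2}.\tag{4}$$

Second, let $\mathcal F$ have pseudo-dimension at most $d$, and take $r=d/(\kappa n)$. For every multiset $\{x_1,\dots,x_m\}$ with $m\le n$ we can fix a net $G\subseteq\mathcal F$ such that

$$\log|G|\le4d\log\frac{e\kappa n}{d},\qquad \min_{g\in G}\sum_{i=1}^mv\big(f(x_i),g(x_i)\big)\le\frac d\kappa\quad\text{for all }f\in\mathcal F.\tag{5}$$

## 3 Method of Leave-One-Out Unbiased Estimators

For real $z$ put $\ell_z(t)=\ell(t,-1)+z\Delta(t)$. Encode the noisy label as

$$Z=\frac{1_{\{\tilde Y=1\}}-\rho_{-1}}{h},$$

and call its two possible values $z_-<z_+$. Then $\ell_Z(t)$ is the unbiased estimator $\tilde\ell(t,\tilde Y)$ of Natarajan et al. [2013].

**Lemma 1.** *Let $\ell$ be a monotone loss and let $M=\max\{|Z|,|1-Z|\}$. Then*

$$1\le M\le 1/h,\qquad|\ell_Z(t)|\le M,\qquad|\ell_Z(t)-\ell_Z(t')|\le M\,v(t,t').$$

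*Conditionally on $(X,Y)$,*

$$\mathbb E\,\ell_Z(t)=\ell(t,Y),\qquad\operatorname{Var}Z\le\rho/\kappa,\qquad\mathbb EM^2\le3/\kappa.$$

For the rest of this section, $\ell$ is a monotone loss satisfying (2), and $\mathcal F$ has pseudo-dimension at most $d$.

### 3.1 A leave-one-out inequality

Along with a prediction $b\in[-1,1]$, the learner announces a stake $a\in[0,1]$. It receives the credit

$$B_z(b,a)=4Ka\,\ell_z(b)-\rho a^2 .$$

On a fresh example, the expected credit is at most $4K$ times the clean risk. On the other hand, the next lemma shows that the credit pays for part of the variance of a label under *any* law. The rest of the variance is paid for by regret. The law need not arise from the noise model, so its mean may lie outside $[0,1]$.

**Lemma 2.** *Consider a law on $\{z_-,z_+\}$ with mean $\eta$ and variance $V$. Let $b$ minimize $\ell_\eta$. There are $a\in[0,1]$ and $y\in\{\pm1\}$ such that, for all $t$,*

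$$\kappa Va^2\le2B_\eta(b,a),\qquad \kappa V\big(v(t,y)-Ka\big)_+^2\le2K\rho\,\big(\ell_\eta(t)-\ell_\eta(b)\big).$$

Fix $x_1,\dots,x_m$ with $m\le n$, and let $G$ be the net in (5). A *leave-one-out rule* assigns a distribution of pairs $(b_i,a_i)$ to each index $i$ and each vector $z_{-i}$ of the other labels.

**Theorem 3.** *For every $\lambda>0$ there is a leave-one-out rule such that, for every $z\in\{z_-,z_+\}^m$,*

$$\sum_{i=1}^m\mathbb E\big[\ell_{z_i}(b_i)-\lambda B_{z_i}(b_i,a_i)\big]-\min_{g\in G}\sum_{i=1}^m\ell_{z_i}(g(x_i))\le C\Big(\frac d{\kappa\lambda}+\frac{d\Lambda}\kappa\Big).\tag{6}$$

The essential point is that $\Lambda$ is not multiplied by $1/\lambda$. This keeps logarithms out of the square-root term of the risk bound.

### 3.2 The learner and its risk

Let $\lambda_j=2^{-j}/(32K)$ for $j\ge0$. For each tuple of inputs, choose a rule that minimizes the maximum over $z$ of the left side of (6) with $\lambda=\lambda_j$.

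Given a labeled sample $S$ and a query $x$, append $x$ to $S$, permute the points uniformly at random, and apply the chosen rule at the position of $x$. Call the resulting distribution of pairs $Q_j(S,x)$. It is symmetric in $S$. Since $G$ depends only on the multiset of inputs, $Q_j$ also satisfies (6).

Write $W_i=(X_i,Z_i)$ and $S_m=(W_1,\dots,W_m)$, and let $S_m^{-i}$ be $S_m$ without $W_i$. Let $I$ be the set of integers in $(n/2,n]$. For a function $\phi(S;w)$ that is symmetric in $S$, define

$$\widehat P\phi=\frac1{|I|}\sum_{m\in I}\frac1m\sum_{i=1}^m\phi(S_m^{-i};W_i),\qquad P\phi=\frac1{|I|}\sum_{m\in I}\mathbb E_W\,\phi(S_{m-1};W),$$

where $W$ is a fresh example. The first quantity can be computed from the data.

**Lemma 4.** *If $\theta,s>0$ and $\theta|\phi|\le1/2$, then with probability at least $1-e^{-s}$,*

$$P\phi\le\widehat P\phi+4\theta P\phi^2+\frac{4s}{\theta n}.$$

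For $w=(x,z)$, draw $(b,a)\sim Q_j(S,x)$ and, independently, $(b',a')\sim Q_0(S,x)$. Averaging over these draws only, define three functions of $(S;w)$:

$$\mathsf l_j=\mathbb E\,\ell_z(b),\qquad\mathsf B_j=\mathbb E\,B_z(b,a),\qquad\mathsf v_j=\mathbb E\,v(b,b')^2.$$

The best index $j$ depends on $L^*$. Noise in the empirical risk can be much larger than $L^*$, so we choose $j$ from the credits instead.

> **Algorithm 1**
>
> 1. For $j=0,1,\dots$, compute $U_j=\widehat P(\mathsf B_j+\mathsf v_j)$. Stop at the first index $\hat\jmath$ with $U_{\hat\jmath}\le\varepsilon/\lambda_{\hat\jmath}^2$.
> 2. Output the predictor $\hat f$ that, on input $x$, draws $m$ uniformly from $I$, draws $(b,a)\sim Q_{\hat\jmath}(S_{m-1},x)$, and predicts $b$.

Step 1 terminates because the $U_j$ are uniformly bounded.

**Theorem 5 (Main result).** *Let $\ell$ be a monotone loss satisfying (2), and let $\mathcal F$ have pseudo-dimension at most $d\le\kappa n$. For every $D$, with probability at least $1-\delta$, Algorithm 1 satisfies*

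$$R_{\ell,D}(\hat f)\le L^*+C\left(\sqrt{\frac{L^*(d+\log(1/\delta))}{\kappa n}}+\frac{d\Lambda+\log(1/\delta)}{\kappa n}\right),$$

*where $C$ depends only on $K$. If $\ell$ is convex in $t$, the same holds for the deterministic predictor that outputs the mean of $\hat f(x)$.*

For $\varepsilon\le1$ the excess is at most $C\sqrt\varepsilon$, and $\kappa\ge h^2$. Hence, at any fixed confidence, the bound is never of larger order than the distribution-free form of (1).

**Corollary 6.** *Let $\mathcal F\subseteq\{\pm1\}^{\mathcal X}$ have VC dimension at most $d\le\kappa n$, and let $L^*=\inf_{f\in\mathcal F}R_D(f)$. There is a randomized learner, not given $L^*$, that outputs a deterministic classifier $\hat c$ with the following property. For every $D$, with probability at least $1-\delta$,*

$$R_D(\hat c)\le L^*+C\big(\sqrt{L^*\varepsilon}+\varepsilon'\big),$$

*where $C$ is an absolute constant.*

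## 4 Lower Bounds

### 4.1 Optimality of the rate

**Theorem 7.** *There is an absolute constant $c>0$ with the following property, for both the zero-one loss and the hinge loss. Fix the noise rates and $d$. There is a binary class of VC dimension $d$ such that, whenever $\kappa n\ge d$, $\delta\le1/16$ and $\tau\in[0,1]$, every learner has a distribution $D$ with $L^*\le\tau$ on which its excess risk is at least*

$$c\min\{1,\sqrt{\tau\varepsilon}+\varepsilon'\}$$

*with probability greater than $\delta$. The learner may be randomized and improper.*

Thus label noise has two effects on the minimax rate. It replaces $n$ by $\kappa n$, and it multiplies the dimension by $\Lambda$ in the second term only. The second effect disappears once $\tau\ge\Lambda^2d/(\kappa n)$.

### 4.2 Necessity of the assumptions

Fix the noise rates. Say that $(\ell,\mathcal F)$ *has a first-order rate* if there are a learner and a constant $C_0$ such that, for all $D$ and all $n\ge2$, with probability at least $3/4$,

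$$R_{\ell,D}(\hat f)-L^*\le C_0\Big(\sqrt{L^*/n}+\frac{\log n}n\Big).$$

The constant may depend on $\ell$, $\mathcal F$ and the noise rates.

**Theorem 8.** *Suppose that $\rho_{+1},\rho_{-1}>0$.*

*(a) A monotone loss has a first-order rate for every class of finite pseudo-dimension if and only if it satisfies (2) for some $K$.*

*(b) In an infinite-dimensional Hilbert space, let $\mathcal F$ consist of the maps $\mathbf x\mapsto\langle\mathbf w,\mathbf x\rangle$ clipped to $[-1,1]$, where $\|\mathbf w\|,\|\mathbf x\|\le\sqrt2$. Then $\mathfrak R(\mathcal F)\le2/\sqrt n$, but the hinge loss has no first-order rate for $\mathcal F$.*

## 5 Conclusions and Future Work

For known class-conditional noise rates, we have determined the minimax excess risk over VC classes as a function of the best clean risk. When both rates are positive, we have also identified the monotone losses that admit a first-order rate. We do not claim that Theorem 5 is sharp for curved losses such as the squared loss. Algorithm 1 solves games of exponential size, and it would be useful to attain the same rate with few calls to a risk minimization oracle.

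## A Proofs

**Proof of Lemma 1.** We have $z_-=-\rho_{-1}/h\le0$ and $z_+=(1-\rho_{-1})/h\ge1$. The two values of $M$ are $(1-\rho_{\pm1})/h$, and both lie in $[1,1/h]$.

In the expression $\ell_Z=Z\ell(\cdot,+1)+(1-Z)\ell(\cdot,-1)$, the coefficients have opposite signs. Hence $|\ell_Z|\le M$. Monotonicity gives $v(t,t')=\sum_y|\ell(t,y)-\ell(t',y)|$, which yields the bound on differences.

Given $X$ and $Y=y$, the mean of $Z$ is $1_{\{y=1\}}$ and its variance is $\rho_y(1-\rho_y)/h^2$. The smaller noise rate is at most $\min\{\rho,1-\rho\}$, so this variance is at most $\rho(1-\rho)/h^2=\rho/\kappa$. Finally,

$$\mathbb EM^2\le\mathbb E[Z^2+(1-Z)^2]=1+2\operatorname{Var}Z\le3/\kappa.\qquad\square$$

**Proof of Lemma 2.** By exchanging the roles of the two labels, we may assume $\eta\le1/2$. Take $y=-1$.

The variance is $V(\eta)=(\eta-z_-)(z_+-\eta)$, so

$$V(\eta)=\eta(1-\eta)+(1-\eta)V(0)+\eta V(1).$$

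By Lemma 1, $V(0),V(1)\in[0,\rho/\kappa]$. Therefore $\kappa V\le(1+|\eta|)\rho$ if $\eta\le0$, and $\kappa V\le\eta+\rho$ if $\eta>0$.

Write $v=v(t,-1)\in[0,1]$ and $r=\ell_\eta(t)-\ell_\eta(b)\ge0$. By (2),

$$r\ge\ell_\eta(t)-\ell_\eta(-1)=\ell(t,-1)-\eta v\ge v^2/K-\eta v.$$

If $\eta>0$, then (3) gives $\ell_\eta(b)\ge\eta/(2K)$, and so $B_\eta(b,a)\ge2a\eta-\rho a^2$. There are three cases.

- If $\eta\le0$, take $a=0$. The first claim is trivial. The second follows from $r\ge(1+|\eta|)v^2/K$.
- If $0<\eta\le\rho$, take $a=\eta$. Then $\kappa V\le2\rho\le2$, $B_\eta(b,a)\ge\eta^2$ and $r\ge(v-K\eta)_+^2/K$. Both claims follow.
- If $\eta>\rho$, take $a=1$. Then $\kappa V\le2\eta\le2B_\eta(b,a)$, and $(v-K)_+=0$. $\square$

**Proof of Theorem 3.** Each deterministic rule gives a vector of values of the left side of (6), indexed by $z$. These vectors form a compact set, so their convex hull is compact. Every point of the hull comes from a leave-one-out rule, because (6) is additive over $i$. By the minimax theorem, it suffices to fix an arbitrary law of $z$ and find a deterministic rule that satisfies (6) in expectation.

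Let $\eta_i$ and $V_i$ be the mean and variance of $z_i$ given $z_{-i}$. Let $b_i,a_i,y_i$ be given by Lemma 2. All of these are functions of $z_{-i}$. Put

$$\xi_i=z_i-\eta_i,\qquad\bar B=\mathbb E\sum_iB_{z_i}(b_i,a_i).$$

Since $B_z$ is affine in $z$, Lemma 2 gives

$$\mathbb E\sum_i\xi_i^2a_i^2\le2\bar B/\kappa.\tag{7}$$

*A stable fit on half of the sample.* Let

$$\beta=\tfrac12\min\{\log(e/\rho),\log(e\kappa n/d)\}.$$

By (5), and because $\rho\le e^{1-2\beta}$,

$$\log|G|/\beta\le8d\Lambda,\qquad\rho\beta e^\beta\le\beta e^{1-\beta}\le1.\tag{8}$$

Let $T$ be a uniformly random subset of $\{1,\dots,m\}$, independent of $z$. Write $g_i=g(x_i)$. Given $(z,T)$, draw $\hat g\in G$ with probability proportional to $\exp(-h\beta\sum_{i\in T}\ell_{z_i}(g_i))$.

By the Gibbs variational inequality, the expected loss of $\hat g$ on $T$ exceeds the minimum over $G$ by at most $\log|G|/(h\beta)$. Averaging over $T$ and $z$, and using $h\ge\kappa$, we get

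$$\mathbb E\sum_{i\in T}\ell_{z_i}(\hat g_i)\le\frac12\,\mathbb E\min_{g\in G}\sum_i\ell_{z_i}(g_i)+\frac{\log|G|}{\kappa\beta}.\tag{9}$$

Coordinate $i$ contributes one of $0$, $h\beta\ell_{z_-}(g_i)$ and $h\beta\ell_{z_+}(g_i)$ to the negative exponent. The difference of any two of these varies by at most $\beta$ over $g$. This follows from Lemma 1 and the identity $\ell_{z_+}-\ell_{z_-}=\Delta/h$.

Thus changing $z_i$, the membership of $i$ in $T$, or both, changes each probability of $\hat g$ by a factor of at most $e^\beta$. For any nonnegative function $\psi$ of $(z_{-i},\hat g)$, it follows that

$$\mathbb E[\psi\mid z,T]\le e^\beta\,\mathbb E[\psi\mid z_{-i},\,T\setminus\{i\},\,i\in T].$$

The right side depends only on $z_{-i}$ and $T\setminus\{i\}$. Multiplying by $\xi_i^2$ and taking expectations gives

$$\mathbb E[\xi_i^2\psi]\le2e^\beta\,\mathbb E[1_{\{i\in T\}}V_i\psi].\tag{10}$$

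*Symmetrization.* Put $r_i=\ell_{\eta_i}(\hat g_i)-\ell_{\eta_i}(b_i)\ge0$. Since $\Delta(y)-\Delta(t)=-y\,v(t,y)$,

$$\ell_{z_i}(b_i)-\ell_{z_i}(\hat g_i)=-r_i+\xi_i\big(\Delta(b_i)-\Delta(y_i)\big)-y_i\xi_i\,v(\hat g_i,y_i).$$

The middle term has mean zero given $(z_{-i},T)$. When $i\notin T$, so does the last term, because the law of $\hat g$ then does not involve $z_i$.

Set $\sigma_i=-y_i$ for $i\in T$ and $\sigma_i=y_i$ otherwise. Given $z$, these are independent uniform signs. We obtain

$$\mathbb E\sum_{i\in T}\big(\ell_{z_i}(b_i)-\ell_{z_i}(\hat g_i)\big)=-\mathbb E\sum_{i\in T}r_i+\mathbb E\sum_{i=1}^m\sigma_i\xi_i\,v(\hat g_i,y_i).\tag{11}$$

We split $v(g_i,y_i)=\min\{v(g_i,y_i),Ka_i\}+u_i(g)$, where $u_i(g)=(v(g_i,y_i)-Ka_i)_+$.

*The truncated part.* The map $t\mapsto\min\{v(t,y_i),Ka_i\}$ is monotone with values in $[0,Ka_i]$. Apply (4) conditionally on $z$ with $c_i=Ka_i\xi_i$. Jensen's inequality and (7) then give

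$$\mathbb E\sum_i\sigma_i\xi_i\min\{v(\hat g_i,y_i),Ka_i\}\le C\sqrt{d\bar B/\kappa}.\tag{12}$$

*The remainder.* Let $\theta=\kappa\beta/(2K)$. Given $z$, each fixed $g$ satisfies

$$\mathbb E_\sigma\exp\Big(\theta\sum_i\sigma_i\xi_iu_i(g)-\frac{\theta^2}2\sum_i\xi_i^2u_i(g)^2\Big)\le1.$$

Hence the maximum of the exponent over $G$ has expectation at most $\log|G|$. Using (10), Lemma 2 and (8), we get

$$\begin{aligned}\mathbb E\sum_i\sigma_i\xi_iu_i(\hat g)&\le\frac{\log|G|}\theta+\frac\theta2\,\mathbb E\sum_i\xi_i^2u_i(\hat g)^2\\&\le\frac{\log|G|}\theta+\frac{2K\rho\,\theta e^\beta}\kappa\,\mathbb E\sum_{i\in T}r_i\\&\le\frac{2K\log|G|}{\kappa\beta}+\mathbb E\sum_{i\in T}r_i.\end{aligned}\tag{13}$$

Insert (12) and (13) into (11). The terms $r_i$ cancel. Now add (9) and use (8). Since $T$ is independent of $z$,

$$\mathbb E\Big[\sum_i\ell_{z_i}(b_i)-\min_{g\in G}\sum_i\ell_{z_i}(g_i)\Big]\le C\sqrt{\frac{d\bar B}\kappa}+\frac{Cd\Lambda}\kappa\le\lambda\bar B+C\Big(\frac d{\kappa\lambda}+\frac{d\Lambda}\kappa\Big).\qquad\square$$

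**Proof of Lemma 4.** Put $\phi_m=\phi(S_{m-1};W_m)$ and $\bar\phi_m=\frac1m\sum_{i\le m}\phi(S_m^{-i};W_i)$. For $|x|\le1/2$ we have

$$e^{x-x^2}\le1+x,\qquad e^{-x+x^2}\le1-x+4x^2.$$

Let $\mathcal R_m$ be the $\sigma$-field of events invariant under permutations of $W_1,\dots,W_m$. These $\sigma$-fields decrease with $m$. The variable $\phi_m$ is $\mathcal R_{m-1}$-measurable, and $\mathbb E[\phi_m\mid\mathcal R_m]=\bar\phi_m$. Successive conditioning and the first inequality give $\mathbb EE_1\le1$, where

$$E_1=\prod_{m\in I}\exp\big(\theta\phi_m-\theta^2\phi_m^2-\theta\bar\phi_m\big).$$

Conditioning on the prefixes $S_{m-1}$ and using the second inequality gives $\mathbb EE_2\le1$, where

$$E_2=\prod_{m\in I}\exp\big(-\theta\phi_m+\theta^2\phi_m^2+\theta\,\mathbb E[\phi_m\mid S_{m-1}]-4\theta^2\,\mathbb E[\phi_m^2\mid S_{m-1}]\big).$$

By Cauchy–Schwarz, $\mathbb E\sqrt{E_1E_2}\le1$. Moreover,

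$$\log(E_1E_2)=\theta|I|\,(P\phi-\widehat P\phi-4\theta P\phi^2).$$

Markov's inequality and $|I|\ge n/2$ finish the proof. $\square$

**Proof of Theorem 5.** Fix $f\in\mathcal F$ with risk $R_f\le L^*+\varepsilon$, and put $\mathsf l_f(S;(x,z))=\ell_z(f(x))$. Let $R_j=P\mathsf l_j$. By Lemma 1, $R_j$ is the clean risk of the predictor in Step 2 with index $j$.

Put $s=\log(7/\delta)$, so that $s/(\kappa n)\le C\varepsilon$. Let $J\ge0$ be a deterministic index, to be chosen at the end. No constant below depends on $J$. We first prove four estimates.

*(i) With probability at least $1-e^{-s}$, for all $j$,*

$$\widehat P(\mathsf l_j-\mathsf l_f)\le\lambda_j\widehat P\mathsf B_j+C(\varepsilon/\lambda_j+\varepsilon').$$

Let $g^{(m)}$ be an approximation to $f$ from the net (5) for $X_1,\dots,X_m$, chosen from the inputs alone. Put

$$A_m=\sum_{i\le m}\big(\ell_{Z_i}(g^{(m)}(X_i))-\ell_{Z_i}(f(X_i))\big),\qquad v_i=v\big(g^{(m)}(X_i),f(X_i)\big).$$

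Given the clean sample, the summands of $A_m$ are independent. By Lemma 1, the $i$th has absolute value at most $1/\kappa$, mean at most $v_i$, and second moment at most $3v_i/\kappa$. The inequality $e^x\le1+x+x^2$ for $|x|\le1$ gives $\mathbb Ee^{\kappa A_m}\le e^{4d}$, since $\kappa\sum_iv_i\le d$.

Hence $\mathbb Ee^{\kappa(A_m)_+}\le e^{5d}$. By Jensen's and Markov's inequalities, with probability at least $1-e^{-s}$,

$$\frac1{|I|}\sum_{m\in I}\frac{A_m}m\le\frac2n\cdot\frac1{|I|}\sum_{m\in I}(A_m)_+\le\frac{2(5d+s)}{\kappa n}.$$

Now divide (6) by $m$ and average over $m\in I$.

*(ii) With probability at least $1-2e^{-s}$, for all $1\le j\le J$,*

$$R_j-R_0\le\widehat P(\mathsf l_j-\mathsf l_0)+\lambda_j\widehat P\mathsf v_j+C\varepsilon/\lambda_J.$$

Take $\phi=\mathsf l_j-\mathsf l_0+\lambda_j\mathsf v_j$. By Lemma 1, $|\phi|\le2M\sqrt{\mathsf v_j}\le2/\kappa$. Since $\mathsf v_j$ does not depend on the label of the query, $P\phi^2\le12P\mathsf v_j/\kappa$.

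Apply Lemma 4 with $\theta=\kappa\lambda_j/48$ and confidence parameter $s+J-j$. The term $4\theta P\phi^2$ is absorbed by the term $\lambda_jP\mathsf v_j$ on the left. The deviation term is at most $C(1+J-j)\varepsilon/\lambda_j\le C\varepsilon/\lambda_J$. The failure probabilities sum to less than $2e^{-s}$.

*(iii) With probability at least $1-2e^{-s}$, for $\lambda\in\{\lambda_0,\lambda_J\}$,*

$$R_0-R_f\le\widehat P(\mathsf l_0-\mathsf l_f)+\lambda(R_0+R_f)+C\varepsilon/\lambda.$$

Take $\phi=\mathsf l_0-\mathsf l_f$. Lemma 1 and (3) give $|\phi|\le1/\kappa$ and $P\phi^2\le3K(R_0+R_f)/\kappa$. Apply Lemma 4 with $\theta=\kappa\lambda/(12K)$.

*(iv) With probability at least $1-2e^{-s}$, for $j\in\{0,J\}$,*

$$U_j\le7K(R_j+R_0)+C\varepsilon.$$

Take $\phi=-(\mathsf B_j+\mathsf v_j)$, so that $|\phi|\le5K/\kappa$. Let $A=P(\rho\,\mathbb Ea^2)$, where $a$ is the stake of $Q_j$. By Lemma 1 and (3),

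$$P\mathsf B_j\le4KR_j-A,\qquad P\mathsf v_j\le K(R_j+R_0).$$

For fixed $b$ we also have $\mathbb E[\ell_Z(b)^2\mid X,Y]\le\ell(b,Y)+\rho/\kappa$. Consequently,

$$P\phi^2\le3\big(16K^2(R_j+A/\kappa)+A+P\mathsf v_j\big)\le\frac{51K^2}\kappa(R_j+A+P\mathsf v_j).$$

Lemma 4 with $\theta=\kappa/(204K^2)$ gives

$$U_j\le P\mathsf B_j+P\mathsf v_j+(R_j+A+P\mathsf v_j)+C\varepsilon.$$

After substituting the bound on $P\mathsf B_j$, the term $A$ cancels and (iv) follows.

*Combining the estimates.* All four hold together with probability at least $1-\delta$. Use (i) and (iv) with $j=0$, and (iii) with $\lambda=\lambda_0$. Since $\mathsf v_0\ge0$,

$$R_0\le R_f+\tfrac{14}{32}R_0+\tfrac1{32}(R_0+R_f)+C\varepsilon'.$$

Hence $R_0\le2R_f+C\varepsilon'$. Next add (i), (ii) and (iii) with $\lambda=\lambda_J$, omitting (ii) when $j=0$. This gives

$$R_j\le R_f+\lambda_jU_j+C(\lambda_JR_f+\varepsilon/\lambda_J+\varepsilon')\qquad(0\le j\le J).\tag{14}$$

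Take $j=J$ and insert (iv). Since $7K\lambda_J\le7/32$, we can solve for $R_J$. Substituting the result back into (iv) yields

$$U_J\le C_1(R_f+\varepsilon'+\varepsilon/\lambda_J),$$

where $C_1$ depends only on $K$.

Choose $J$ to be the least index with

$$2C_1\lambda_J\le1\qquad\text{and}\qquad2C_1(R_f+\varepsilon')\lambda_J^2\le\varepsilon.$$

This choice does not depend on the sample. Because $\varepsilon\le\varepsilon'$, the value $\lambda_J$ is within constant factors of $\sqrt{\varepsilon/(R_f+\varepsilon')}$.

With this choice $U_J\le\varepsilon/\lambda_J^2$, so $\hat\jmath\le J$. The stopping rule gives $\lambda_{\hat\jmath}U_{\hat\jmath}\le\varepsilon/\lambda_{\hat\jmath}\le\varepsilon/\lambda_J$. By (14),

$$R_{\hat\jmath}\le R_f+C\big(\sqrt{\varepsilon(R_f+\varepsilon')}+\varepsilon'\big)\le L^*+C\big(\sqrt{L^*\varepsilon}+\varepsilon'\big).$$

The statement for convex losses follows from Jensen's inequality. $\square$

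**Proof of Corollary 6.** We may assume $\varepsilon\le1/8$, since otherwise the bound is trivial. Let $\ell(t,y)=(1-ty)/4$, so that $R_D=2R_{\ell,D}$ on classifiers. Apply Theorem 5 with confidence $\delta/2$ to the first $\lceil n/2\rceil$ examples. This gives a deterministic $\hat f:\mathcal X\to[-1,1]$, on which we now condition.

For $k=1,\dots,n$, let $c_k(x)=1$ if $(1+\hat f(x))/2\ge k/n$, and let $c_k(x)=-1$ otherwise. The fraction of indices with $c_k(x)=1$ is within $1/n$ of $(1+\hat f(x))/2$. Hence some $k^*$ satisfies

$$R_D(c_{k^*})\le2R_{\ell,D}(\hat f)+1/n.$$

Draw $\nu\sim\mathrm{Poisson}(n/16)$. Let $\hat c=c_{\hat k}$ minimize the sum of $\ell_Z(c_k(X))$ over $\nu$ unused examples. There are too few unused examples with probability at most $e^{-n/4}\le\delta/4$, and in that case the output is arbitrary. After accounting for this event, we may analyze an unlimited supply of examples.

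Let $\psi_k(x,z)=\ell_z(c_{k^*}(x))-\ell_z(c_k(x))$. As $k$ moves away from $k^*$ in either direction, $\psi_k$ is a fixed function times the indicator of a growing set. The $\nu$ examples form a Poisson process. Therefore, in each direction,

$$\exp\Big(\theta\sum_{i\le\nu}\psi_k(W_i)-\frac n{16}\,\mathbb E[e^{\theta\psi_k}-1]\Big)$$

is a nonnegative martingale in $k$ with mean one. By Ville's maximal inequality, all these values are at most $8/\delta$ with probability at least $1-\delta/4$.

At $k=\hat k$ the sum in the exponent is nonnegative. Write $r_k=R_{\ell,D}(c_k)$. Lemma 1 and (3) give $|\psi_k|\le1/\kappa$ and $\mathbb E\psi_k^2\le6(r_k+r_{k^*})/\kappa$. Taking $\theta=\kappa\lambda/6$ with $\lambda\le1/2$, we obtain

$$r_{\hat k}-r_{k^*}\le\lambda(r_{\hat k}+r_{k^*})+C\varepsilon/\lambda.$$

The choice $\lambda=\min\{1/2,\sqrt{\varepsilon/r_{k^*}}\}$ gives $r_{\hat k}\le r_{k^*}+C(\sqrt{r_{k^*}\varepsilon}+\varepsilon)$. Combining this with the bounds for $c_{k^*}$ and $\hat f$ proves the claim. $\square$

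**Proof of Theorem 7.** By symmetry, assume $\rho=\rho_{+1}$. Let $\mathcal F$ consist of the functions $\mathbb N\to\{\pm1\}$ that equal $-1$ at no more than $d$ points. Its VC dimension is $d$.

It suffices to treat the loss $(1-ty)/2$ on $[-1,1]$. This is the zero-one loss on classifiers, and it is twice the hinge loss. By linearity, a randomized predictor may be replaced by its mean.

In each construction below, unused mass is placed on one extra point with label $+1$. We draw $D$ at random, so each probability bound also holds for some fixed $D$.

*The terms without $\Lambda$.* Let $(k,q)$ be either $(d,d)$ or $(1,\log(1/\delta))$. Put

$$\zeta=\min\Big\{\frac12,\frac q{16\kappa n}\Big\},\qquad p=\max\{\tau,\zeta\},\qquad\gamma=\sqrt{\zeta/p}.$$

Give mass $p/k$ to each of $k$ points. At point $j$, let $Y=1$ with probability $(1+\sigma_j\gamma)/2$, where the $\sigma_j$ are independent uniform signs. The Bayes classifier lies in $\mathcal F$, and its risk is $p(1-\gamma)/2\le\tau$.

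At point $j$, the two possible probabilities $q_\pm$ of $\tilde Y=1$ differ by $h\gamma$. Both $q_++q_-$ and $2-q_+-q_-$ are at least $1-\rho$. Since $(\sqrt x-\sqrt y)^2\le(x-y)^2/(x+y)$, the two label laws have Hellinger affinity at least $1-\kappa\gamma^2$.

Flipping $\sigma_j$ therefore leaves the two laws of the sample with affinity at least

$$(1-\kappa\zeta/k)^n\ge e^{-q/(8k)}.$$

The average error of any test is at least a quarter of the squared affinity. Thus $\operatorname{sign}\hat f(j)\ne\sigma_j$ with probability at least $\frac14e^{-q/(4k)}$. Each such error adds at least $p\gamma/(2k)$ to the excess risk.

For $(k,q)=(1,\log(1/\delta))$, this probability is $\delta^{1/4}/4>\delta$. For $(k,q)=(d,d)$, the expected fraction of errors exceeds $1/6$. That fraction is then at least $1/12$ with probability at least $1/12>\delta$. Since $p\gamma=\max\{\sqrt{\tau\zeta},\zeta\}$, the two cases give the lower bound $c\min\{1,\sqrt{\tau\varepsilon}+\varepsilon\}$.

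*The term $d\Lambda/(\kappa n)$.* We may assume $\rho>0$, $\kappa n\ge256d$ and $\Lambda>1$, since otherwise $\Lambda$ is bounded by an absolute constant. Put

$$H=\lceil\sqrt{\kappa n/d}\,\rceil\ge16,\qquad\omega=\frac{\log H}{16\kappa n\log(e/\rho)}.$$

Take $d$ blocks of $H$ points, each point having mass $\omega$. The total mass is at most $1/4$. Independently in each block, give one uniformly chosen point the label $-1$ and the others the label $+1$. Then $L^*=0$.

The $\chi^2$-divergence of the noisy label law at a negative point from that at a positive point is $\kappa/\rho$. The corresponding Kullback–Leibler divergence is therefore at most

$$\log(1+\kappa/\rho)\le4\kappa\log(e/\rho).$$

For $\rho\ge1/4$, this inequality follows from $\log(1+x)\le x$. For $\rho<1/4$, it follows from $\kappa\ge1/4$.

Condition on the negative points of all blocks but one, and compare with the law in which the remaining block is entirely positive. The sample carries at most $4n\omega\kappa\log(e/\rho)=\frac14\log H$ nats of information about the negative point of that block. By Fano's inequality, the first minimizer of $\hat f$ on the block differs from the negative point with probability at least $1/2$.

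When this happens, those two points together contribute at least $\omega$ to the risk. With probability at least $1/3$, it happens in at least $d/4$ blocks. The risk is then at least $d\omega/4\ge c\,d\Lambda/(\kappa n)$.

Choosing the construction with the largest lower bound proves the theorem. $\square$

**Proof of Theorem 8.** Sufficiency in (a) follows from Theorem 5. The finitely many $n<d/\kappa$ are absorbed into $C_0$.

Both negative statements use the following block. Fix $\pi\in(0,1]$ and put

$$\chi=\frac{h^2}{\rho_{+1}(1-\rho_{+1})},\qquad H=\lceil\sqrt n\,\rceil,\qquad\omega=\frac{\log H}{2n\pi^2\chi}.$$

A block has $H$ points of mass $\omega$, so its total mass tends to zero as $n\to\infty$. Every clean label is $+1$, except at a uniformly random point $j^*$, where it is $-1$ with probability $\pi$. Unused mass again goes to an extra point with label $+1$.

Let $\mathcal L_j$ be the likelihood ratio of the sample when $j^*=j$, relative to the law $\mathbb P_0$ in which the block is entirely positive. Then $\mathbb E_0\mathcal L_j^2=(1+\omega\pi^2\chi)^n\le\sqrt H$. For any data-dependent set $A$ of at most $N$ points, Cauchy–Schwarz gives

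$$\mathbb P(j^*\in A)=\frac1H\sum_j\mathbb E_0[\mathcal L_j1_{\{j\in A\}}]\le\sqrt N\,H^{-1/4}.\tag{15}$$

With several independent blocks, (15) holds for each block after conditioning on the special points of the others. Below, *relative risk* means risk minus the risk of the constant predictor $+1$.

(a) Suppose that (2) fails for every $K$. By symmetry, assume that it fails at $y=+1$. Let $\mathcal F$ consist of the functions $\mathbb N\to[-1,1]$ that differ from $1$ at no more than one point. This class has pseudo-dimension one.

Given $K'\ge2$, choose $t$ such that $v_0=v(t,1)>0$ and $\ell(t,1)\le v_0^2/K'$. Use one block with $\pi=2v_0/K'$.

Predicting $t'$ at an ordinary point of the block contributes $\omega\ell(t',1)$ to the relative risk. At $j^*$ it contributes $\omega(\ell(t',1)-\pi v(t',1))$. Hence some member of $\mathcal F$ has relative risk at most $-\omega\pi v_0/2$.

Let $A$ be the set of points $j$ in the block with $\mathbb E\,v(\hat f(j),1)\ge v_0/4$, where the expectation is over the predictor's randomization. At each such point, $v(\hat f(j),1)\ge v_0/8$ with probability at least $v_0/8$. Therefore

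$$\mathbb E\,\ell(\hat f(j),1)\ge c_0:=\frac{v_0}8\min\{\ell(t',1):v(t',1)\ge v_0/8\}>0.$$

If $\hat f$ has relative risk below $-\omega\pi v_0/4$, then $j^*\in A$ and $|A|\le1/c_0$. By (15), this event has probability tending to zero. So, with probability tending to one, the excess risk is at least

$$\frac{\omega\pi v_0}4\ge\frac{K'\log n}{32\chi n}.$$

On the other hand, $L^*\le\omega$, so $\sqrt{L^*/n}=o(\log n/n)$. A first-order rate would thus require $C_0\ge K'/(32\chi)$ for every $K'$, which is impossible.

(b) The bound on $\mathfrak R(\mathcal F)$ is the standard one for linear classes, combined with contraction. Fix $k$ and use $k$ independent blocks with $\pi=1$. Let $e_0,e_1,\dots$ be orthonormal. Represent the points of the blocks by distinct vectors $e_0+e_j$, and the extra point by $e_0$.

If the negative points are $j_1^*,\dots,j_k^*$, then

$$\mathbf w=e_0-k^{-1/2}\sum_{l=1}^ke_{j_l^*}$$

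has norm $\sqrt2$ and relative hinge risk $-\omega\sqrt k/4$.

Replace the learner's predictor $\hat f$ by its mean. A block contributes

$$\frac\omega4\Big(\sum_{j\ne j^*}(1-\hat f(j))-(1-\hat f(j^*))\Big)$$

to its relative risk. This is nonnegative unless $j^*$ is the unique minimizer of $\hat f$ on the block. By (15), the probability that this occurs in some block is at most $kH^{-1/4}$, which tends to zero.

So, with probability tending to one, the excess risk is at least $\sqrt k\log n/(16\chi n)$. Also $L^*\le k\omega$, so again $\sqrt{L^*/n}=o(\log n/n)$. A first-order rate would require $C_0\ge\sqrt k/(16\chi)$ for every $k$, which is impossible. $\square$
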